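# Optimal Smoothness for Stochastic Bandits with Knapsacks and Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the value of a predicted strategy in stochastic Bandits with Knapsacks. Under full feedback, Drago, Celli and Eliáš obtained regret $\widetilde O(\min\{1+\eta T,\sqrt T\})$ from a strategy with error $\eta$ together with accurate dual prices. They asked for the optimal dependence on $\eta$ and for an extension to bandit feedback. We answer both questions, without dual predictions. Under full feedback the optimal regret is $\widetilde\Theta(1+\eta\sqrt T)$, an improvement by a factor of up to $\sqrt T$. Under bandit feedback the optimal guarantees form the family $\widetilde\Theta(C+\eta T/C)$, where $C$ is the regret tolerated with a perfect prediction. Our upper bounds hold against every adaptive policy whose action frequencies are within $\eta$ of the prediction, and need no gap or non-degeneracy assumption. As a tool, we show that the optimal dynamic policy can be learned from samples at the parametric rate, for any number of resources and arbitrary bounded cost distributions.

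## 1 INTRODUCTION

In stochastic *Bandits with Knapsacks* (BwK), a learner plays one of $K$ actions in each of $T$ rounds. Each play yields a random reward and consumes random amounts of $m$ resources. The process ends early if the consumption of some resource exceeds its budget $B=\rho T$ [Badanidiyuru et al., 2018]. The minimax regret is of order $\sqrt T$. In applications such as pricing and advertising, however, the learner usually starts with an estimate of how often each action should be played.

Drago et al. [2024] showed that such a prediction can reduce the regret while preserving the worst-case bound. Their algorithm needs full feedback, a predicted strategy and predicted dual prices. If both predictions have error $O(T^{-1/2})$, its regret is $\widetilde O(1+\eta T)$, where $\eta$ is the total variation error of the strategy. Otherwise its regret is $\widetilde O(\sqrt T)$. This guarantee improves on the worst case only when the prediction is more precise than an estimate from $T$ samples. They left open the optimal dependence on $\eta$, known as *smoothness*, and the case of bandit feedback. Both are parts of one question: *how much is a prediction with error $\eta$ worth?*

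### 1.1 OUR RESULTS

Our algorithms receive only a distribution $\xi^A$ over actions. A policy is *$\eta$-close* if it plays the actions with frequencies within total variation distance $\eta$ of $\xi^A$ (Definition 2.1). It may be adaptive and may know the input distribution. Every policy is $1$-close. We write $\mathrm{REW}$ for expected reward. Throughout, $\widetilde O$ hides factors polynomial in $K$, $m$, $1/\rho$ and $\log T$, and nothing that depends on the input distribution.

**Theorem 1.1.** *There is a full-feedback algorithm whose expected reward is at least*
$$\mathrm{REW}(\pi)-\widetilde O\big(1+\eta\sqrt T\big),$$
*simultaneously for all $\eta\in[0,1]$ and all $\eta$-close policies $\pi$.*

At $\eta=T^{-1/2}$ the regret drops from $\sqrt T$ to polylogarithmic, and predictions remain useful up to inverse-polylogarithmic error. The benchmark is also stronger than a fixed strategy. We may take $\pi$ to be the optimal dynamic policy, which can earn $\Omega(\sqrt T)$ more than every fixed strategy.

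**Theorem 1.2.** *For every $C\in[1,\sqrt T]$ there is a bandit-feedback algorithm whose expected reward is at least*
$$\mathrm{REW}(\pi)-\widetilde O\big(C+\eta T/C\big),$$
*simultaneously for all $\eta\in[0,1]$ and all $\eta$-close policies $\pi$.*

Both bounds are optimal in $T$, $\eta$ and $C$, up to logarithms.

**Theorem 1.3.** *Let $K=3$, $m=1$, $\rho=1/2$, and let $\eta T$ be an integer in $[1,T/4]$.*

1. *Every full-feedback algorithm has regret at least $\eta\sqrt T/88$ on some instance with prediction error at most $\eta$.*
2. *If a bandit-feedback algorithm has regret at most $C$ whenever the prediction is perfect, where $C\ge1$, then it has regret at least $\eta T/(174C)-C$ on some instance with prediction error $\eta$.*

In particular, the guarantee of Drago et al. cannot hold for arbitrary predictions under bandit feedback. There is a positive case: Theorem 1.1 holds with bandit feedback if the prediction gives constant mass to every non-void action (Corollary 4.8).

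The main obstacle is that the usual linear relaxation can exceed the value of every policy by order $\sqrt T$, which hides the effect we want to measure. Our algorithms therefore postpone decisions. They first make the plays that every close policy would make at some point anyway. This costs almost nothing until $\widetilde O(1+\eta T)$ rounds remain. Under full feedback, the remaining rounds must then be served with an error far below their standard deviation. The result that makes this possible has the following consequence.

**Theorem 1.4.** *From $S$ independent samples of each action, one can construct a policy whose expected reward is within $\widetilde O(1+T/\sqrt S)$ of that of the optimal dynamic policy.*

**Organization.** Section 3 describes the order in which we follow the prediction. Sections 4 and 5 treat full and bandit feedback, and Section 6 proves the lower bounds.

### 1.2 RELATED WORK

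**Bandits with Knapsacks.** Worst-case regret $\widetilde O(\sqrt T)$ is achieved by Badanidiyuru et al. [2018], Agrawal and Devanur [2019], Immorlica et al. [2022] and Castiglioni et al. [2022]. Logarithmic regret is known under gap or non-degeneracy conditions [Flajolet and Jaillet, 2015, Sankararaman and Slivkins, 2021, Li et al., 2021]. Feng et al. [2026] obtain constant regret relative to a satisficing threshold. Like our bandit algorithm, theirs runs a worst-case algorithm on short segments with proportional budgets.

**Learning with predictions and baselines.** The closest work is Drago et al. [2024]. Other kinds of advice include demand forecasts [Lyu and Cheung, 2023, Ao et al., 2026] and spending plans [Stradi et al., 2025].

Without budgets, full feedback allows constant regret to a baseline [Even-Dar et al., 2008] and regret that scales with the distance from it [Orabona and Pál, 2016]. Lattimore [2015] found the trade-off between $C$ and $T/C$ for unconstrained bandits, and our lower bound adapts his argument. Müller et al. [2025] showed that this trade-off disappears for baselines with full support. These results do not transfer directly to hard budgets, where stopping early because of noise can alone cost order $\sqrt T$.

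**Techniques.** Choosing an action that the benchmark still uses many times is the idea behind the compensated coupling of Vera and Banerjee [2021]. Our comparison of scales follows Lepskii [1991]. Section 4.1 draws on four further ideas:

- smoothed empirical measures converge at the parametric rate [Goldfeld et al., 2020];
- smoothing preserves Bellman inequalities [Krylov, 2000];
- Laplace densities are stable under shifts [Dwork et al., 2006];
- a discrepancy can be controlled by keeping its law stationary [Liu et al., 2022].

## 2 PRELIMINARIES

The action set $A$ has $K\ge2$ elements, including a void action $\varnothing$ with zero reward and zero cost. Let $\Xi=\Delta(A)$. The inputs $(f_t,c_t)$, with $f_t:A\to[0,1]$ and $c_t:A\to[0,1]^m$, are i.i.d. from an unknown distribution. Their means $\bar f,\bar c$ are extended linearly to $\mathbb R^A$. After playing, the learner sees $f_t,c_t$ (*full feedback*) or only their values at the played action (*bandit feedback*). Each budget is $B=\rho T$, with $\rho\in(0,1]$. The first round in which a budget is exceeded earns nothing and ends the process.

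Vector inequalities are coordinatewise, a scalar stands for the corresponding constant vector, and $|x|=\|x\|_1$. Put $L=\lceil4\ln(KmT)\rceil$. We assume that $T$ exceeds a sufficiently large $\widetilde O(1)$ quantity, since the upper bounds are trivial otherwise. *With high probability* (w.h.p.) means with probability $1-O(T^{-3})$. Each proof uses $O(T)$ such events, so their failure changes expected rewards by $O(1)$.

**Benchmarks.** A *fixed strategy* $\xi\in\Xi$ draws its actions independently from $\xi$ until the process ends. A general *policy* may adapt to the history.

**Definition 2.1.** A policy is *$\eta$-close* if one of the following holds.

1. It is a fixed strategy $\xi$ with $\mathrm{TVD}(\xi,\xi^A)\le\eta$.
2. We have $\eta\ge T^{-1/2}$, and $\mathrm{TVD}(N/T,\xi^A)\le\eta$ with probability at least $1-1/T$. Here $N_a$ counts the plays of $a$, and rounds after the end of the process count as void.

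The first case includes the benchmark in the smoothness proof of Drago et al. [2024, Lemma 4.6].

**Linear relaxation.** Fix $\beta_0=\rho/16$ and $\gamma=\beta_0/(4K)$. For a vector $\beta$ of per-round budgets, let
$$\nu(\beta)=\max\{\bar f(\xi):\xi\in\Xi,\ \bar c(\xi)\le\beta\}.$$
Let $\nu_a(\beta)$ be the same maximum under the additional constraint $\xi_a\ge\gamma$.

If $\beta\ge\beta_0/4$, the strategy with mass $\gamma$ on $a$ and the rest on $\varnothing$ has slack at least $\beta_0/8$. Mixing it in with weight $O(x/\rho)$ repairs a constraint violation of size $x$. Hence, in this range, changing $\beta$, $\bar f$ or $\bar c$ entrywise by $x$ changes $\nu$ and $\nu_a$ by $O(x/\rho)$. We call this fact *sensitivity*.

**Proposition 2.2** (Castiglioni et al., 2022, Theorem 7.1, with EXP3.P as primal algorithm). *There is a bandit-feedback algorithm $\mathrm{ALG}^{WC}$ which, given $n\le T$ rounds and budgets $b\ge\beta_0n/4$, never exceeds them and w.h.p. earns at least $n\nu(b/n)-\widetilde O(\sqrt n)$.*

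Unequal budgets reduce to equal ones by rescaling costs. The cited bound is relative to the optimal dynamic policy, which is within $\widetilde O(\sqrt n)$ of $n\nu(b/n)$ by Hoeffding's inequality and sensitivity. Conversely, by the Azuma–Hoeffding inequality and sensitivity, any policy w.h.p. earns at most $n\nu(b/n)+\widetilde O(\sqrt n)$ before exceeding $b$.

**Lemma 2.3.** *Let $\beta\ge\beta_0/2$ and $g=\nu(\beta)-\nu_a(\beta)$. Start with $n$ rounds and budgets $n\beta$, and play $a$ for $t\le\gamma n$ rounds, earning $r$ and leaving budgets $b'$. Put $\Phi=r+(n-t)\nu(b'/(n-t))$. Then w.h.p.*
$$\Phi\ge n\nu(\beta)-tg/\gamma-\widetilde O(\sqrt n).$$
*If $t=\lfloor\gamma n\rfloor$, then w.h.p. $|\Phi-n\nu_a(\beta)|=\widetilde O(\sqrt n)$.*

*Proof.* The value of the relaxation under the constraint $\xi_a\ge p$ is
$$\psi(p)=p\bar f(a)+(1-p)\,\nu\Big(\frac{\beta-p\bar c(a)}{1-p}\Big).$$
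On $[0,\gamma]$ this function is concave and $O(1/\rho)$-Lipschitz, with $\psi(0)=\nu(\beta)$ and $\psi(\gamma)=\nu_a(\beta)$. Hoeffding's inequality and sensitivity give $|\Phi-n\psi(t/n)|=\widetilde O(\sqrt n)$. ∎

## 3 FOLLOWING THE PREDICTION

Both algorithms follow the schedule below until they decide to leave it. Stage $j$ starts with $n_j$ rounds left, remaining budgets $b_j$, collected reward $R_j$, and counts $\ell_j$ of scheduled plays.

> **Algorithm 1: The schedule**
>
> Draw $\sigma_1,\dots,\sigma_T$ independently from $\xi^A$. Let $M_a(t)$ count the occurrences of $a$ among the first $t$. Set $\ell=0$. For $j=0,1,\dots$:
>
> 1. If $b_j\ge\beta_0n_j$, the stage is *active*. Put $t_j=|\ell_j|+\lfloor\beta_0n_j\rfloor$ and let $a_j$ maximize $M_a(t_j)-\ell_{j,a}$.
> 2. Otherwise the stage is *idle*, and $a_j=\varnothing$.
> 3. Play $a_j$ for $\lfloor\gamma n_j\rfloor$ rounds. If the stage is active, add these plays to $\ell$.

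**Observation 1.** *Every stage starts with $b_j\ge\beta_0n_j/2$.*

Indeed, an active stage spends at most $\gamma n_j\le\beta_0n_j/2$, and an idle stage spends nothing.

To compare the schedule with a policy, give each action a *stack* of independent outcomes. The $i$-th play of $a$ by the policy and the $i$-th scheduled play of $a$ both receive the $i$-th entry. A benchmark policy that uses full feedback can sample the unplayed coordinates itself, conditionally on that entry.

For count vectors $x\le y$, let $f[x,y]$ and $c[x,y]$ be the total reward and cost of entries $x_a+1,\dots,y_a$, summed over all stacks. Let $\mathcal E$ be the event that, for every action $a$ and interval $I\subseteq[T]$, the following are within $\sqrt{L|I|}$ of their means: the reward and each cost summed over entries $I$ of stack $a$, and the number of $t\in I$ with $\sigma_t=a$. This event holds w.h.p. On $\mathcal E$,
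$$\big|f[x,y]-\bar f(y-x)\big|\le\sqrt{KL|y-x|},\tag{3.1}$$
and likewise for each cost.

A count vector $N$ with $\tau:=|N|\le T$ is a *$D$-close run* if

- $N\ge M(\tau)-D$,
- $c[0,N]\le B+1$, and
- either $\tau=T$ or $c[0,N]\not\le B$.

**Lemma 3.1.** *The internal randomness of an $\eta$-close policy can be coupled with $\sigma$, independently of the stacks, so that its plays form a $D$-close run with probability $1-O(1/T)$, where $D=\widetilde O(1+\eta T)$. Its reward is at most $f[0,N]$.*

*Proof.* For a fixed strategy, couple its $t$-th action maximally with $\sigma_t$. W.h.p. there are at most $2\eta T+O(L)$ disagreements. Let $N$ count its plays up to and including the last round.

In the second case of Definition 2.1, take the counts $N$ defined there, so that $\tau=T$. With probability $1-O(1/T)$ we have $N\ge T\xi^A-\eta T\ge M(T)-\sqrt{LT}-\eta T$. Finally, $\sqrt T\le\eta T$. ∎

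The next lemma says that the schedule stays inside every close run until few rounds remain. It allows for the exploration rounds of Section 5.

**Lemma 3.2.** *Suppose that at most $\Gamma$ rounds are spent outside the schedule, and that each stage $j$ makes at most $\gamma n_j$ scheduled plays. There is $n^*=\widetilde O(1+D+\Gamma)$ with the following property. On $\mathcal E$, for every $D$-close run $N$ and every stage with $n_j\ge n^*$, we have $\ell_j\le N$, and*

1. *if the stage is active, then $N_{a_j}-\ell_{j,a_j}\ge2\gamma n_j$;*
2. *if the stage is idle, then $|N-\ell_j|\le n_j/2$.*

*Proof.* Take $n^*$ to be a large constant times $K(1+D+\Gamma)/\rho+K^2L/\rho^2$. We use induction on $j$ and drop the subscript. The inequality $\ell\le N$ follows from part 1 for the earlier stages.

*Active stage.* We first show $t_j\le\tau$. This is clear if $\tau=T$. Otherwise $c_i[0,N]>B$ for some $i$, and
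$$\tau-|\ell|\ge c_i[\ell,N]>B-c_i[0,\ell]\ge b_i\ge\beta_0n.$$
The numbers $M_a(t_j)-\ell_a$ sum to $\lfloor\beta_0n\rfloor$, so the largest is at least $4\gamma n-1$. Hence $N_{a_j}-\ell_{a_j}\ge4\gamma n-1-D\ge2\gamma n$. Note also that the stage does not raise $\ell_{a_j}$ above $M_{a_j}(t_j)$.

*Idle stage.* Choose $i$ with $b_i<\beta_0n$, and suppose that $u:=\tau-|\ell|>n/2$. Put $t'=|\ell|+\lfloor\beta_0n\rfloor+\Gamma$, so that $u/2\le\tau-t'\le u$. A round costs at most one, so every earlier active stage $k$ satisfies
$$t_k\le|\ell_k|+b_{k,i}\le|\ell|+b_i+\Gamma.$$
Thus $t_k\le t'$, and consequently $\ell\le M(t')$.

The schedule has consumed most of resource $i$, which forces $\xi^A$ to use this resource at a high rate. Indeed, since $\ell\le M(T)$, on $\mathcal E$ we have
$$T\bar c_i(\xi^A)\ge c_i[0,\ell]-2K\sqrt{LT}\ge B-\beta_0n-\Gamma-2K\sqrt{LT}\ge\rho T/2.$$
From $N-\ell\ge M(\tau)-M(t')-D$ we now obtain
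$$c_i[\ell,N]\ge\rho u/4-KD-2K\sqrt{Lu}.$$
On the other hand,
$$c_i[\ell,N]\le B+1-c_i[0,\ell]\le b_i+\Gamma+1\le\rho u/8+\Gamma+1.$$
These bounds contradict $u>n^*/2$. ∎

## 4 FULL FEEDBACK

### 4.1 PLANNING WITH A FORECAST

We work with a *penalized problem* on $n\le T$ rounds with budgets $b\in\mathbb R^m$. It never stops early. Its *payoff* is the total reward, minus $T$ if some budget is exceeded. Over the whole horizon, the payoff of a policy is at most its reward in the original problem.

Let $P_a$ be the law of $c_t(a)$, and let $A_k\subseteq A$ be the nonempty set of actions allowed with $k$ rounds left. The optimal expected payoff satisfies
$$V_0(b)=-T\,\mathbf 1[b\not\ge0],\qquad V_k(b)=\max_{a\in A_k}\big\{\bar f(a)+\mathbb E_{X\sim P_a}V_{k-1}(b-X)\big\}.$$
A *forecast* consists of numbers $\hat f(a)\in[0,1]$ and laws $Q_a$ on $[0,1]^m$. Let $U_k$ be the value function computed from the forecast by the same recursion. Both $U_k$ and $V_k$ are Borel and nondecreasing, with values in $[-T,T]$.

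Let $Z$ have the Laplace density $\phi(z)\propto e^{-\|z\|_1/m}$ on $\mathbb R^m$. Then
$$\phi(z+h)\le e^{\|h\|_\infty}\phi(z).\tag{4.1}$$
A forecast is *$\epsilon$-accurate* if, for all $a$ and $y$,
$$|\hat f(a)-\bar f(a)|\le\epsilon,\qquad|(P_a*\phi)(y)-(Q_a*\phi)(y)|\le\epsilon\,\phi(y).$$

**Lemma 4.1.** *The empirical forecast from $S\le T^2$ samples per action is w.h.p. $O(\sqrt{mL/S})$-accurate.*

*Proof.* For $x\in[0,1]^m$, the ratio $\phi(y-x)/\phi(y)$ lies in $[1/e,e]$. It is unchanged when $y$ is clipped to $[0,1]^m$, and it is $2e$-Lipschitz in $y$ for the maximum norm. Apply Hoeffding's inequality to the rewards and to this ratio at the $(S+1)^m$ points of a grid. ∎

The optimal policy for the forecast need not work well on true costs, whose law may be singular to $Q_a$. We therefore feed it artificial costs. Their difference from the true costs is stored in a buffer $z$, whose law stays close to $\phi$. Define
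$$\kappa=15m\epsilon,\qquad\Lambda=mL,\qquad\delta=\kappa n+8L\Lambda(1+4\kappa n)=\widetilde O(1+\epsilon n).$$

> **Algorithm 2: Buffered planning**
>
> Set $w=b-\delta$. Split the rounds into blocks of length $\lfloor1/(2\kappa)\rfloor$, the last possibly shorter. For a block starting with $k$ rounds left:
>
> 1. Choose $v=w+4i\Lambda$, with $i\in\{0,\dots,2L-1\}$, such that
> $$U_k(v)-e\,[U_k(v+4\Lambda)-U_k(v)]\ge U_k(w)-1/T.\tag{4.2}$$
> 2. Draw a fresh $z\sim\phi$.
> 3. In each round, play the action $a$ that is optimal for the forecast at budgets $v$, breaking ties in a fixed order. Observe the cost $X$ and put $y=z+X-\kappa$. Draw $\hat X$ from the law proportional to $\phi(y-x)Q_a(dx)$. Set $v\leftarrow v-\hat X$ and $z\leftarrow y-\hat X$.
> 4. At the end of the block, set $w\leftarrow v+3\Lambda-z$.

Step 1 is always possible. Otherwise the numbers $U_k(w+4i\Lambda)-U_k(w)+1/T$ would grow by a factor of more than $1+1/e$ for $2L$ consecutive steps. This is impossible, since they lie in $[1/T,\,2T+1/T]$.

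Write $\bar u(s)=\mathbb E\,u(s+Z)$. The next lemma shows that an extra budget of $\kappa$ per round compensates for the forecast error.

**Lemma 4.2.** *Let the forecast be $\epsilon$-accurate, with $0<\kappa\le1/2$. For every bounded nondecreasing Borel function $u$ and all $s,a$,*
$$\mathbb E_{X\sim P_a}\bar u(s-X+\kappa)\ge\mathbb E_{X\sim Q_a}\bar u(s-X).$$

*Proof.* Let $\partial_i(s)=\bar u(s+\kappa\mathbf e_i)-\bar u(s)$. This is the convolution of $\phi$ with a nonnegative function, so it also satisfies (4.1). Raising one coordinate at a time gives, for $x\in[0,1]^m$,
$$\bar u(s-x+\kappa)-\bar u(s-x)\ge\frac1e\sum_i\partial_i(s).\tag{4.3}$$

The density $\phi_1$ and distribution function $F$ of a coordinate $Z_i$ satisfy $\min\{F,1-F\}=m\phi_1$. For a bounded nondecreasing $h:\mathbb R\to\mathbb R$ and an independent copy $Z_i'$, we therefore have
$$\mathbb E|h(Z_i)-h(Z_i')|=\int2F(1-F)\,dh\le2m\int\phi_1\,dh\le\frac{2em}{\kappa}\,\mathbb E[h(Z_i+\kappa)-h(Z_i)].$$
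The last step uses $F(z)-F(z-\kappa)\ge\kappa\phi_1(z)/e$. Resampling the coordinates of $Z$ one at a time yields
$$\mathbb E|u(s+Z)-\bar u(s)|\le\frac{2em}{\kappa}\sum_i\partial_i(s).$$

By accuracy and the symmetry of $\phi$,
$$\mathbb E_{Q_a}\bar u(s-X)-\mathbb E_{P_a}\bar u(s-X)=\int\big(u(s-y)-\bar u(s)\big)(Q_a*\phi-P_a*\phi)(y)\,dy\le\frac{2e}{15}\sum_i\partial_i(s).$$
Since $2e/15<1/e$, the claim follows from (4.3). ∎

**Theorem 4.3.** *Let the forecast be $\epsilon$-accurate, with $0<\epsilon\le1/(30m)$. For every $b$, Algorithm 2 has expected payoff at least $U_n(b-\delta)-\delta$. Moreover,*
$$V_n(b-\delta)-\delta\le U_n(b)\le V_n(b+\delta)+\delta.$$

*Proof.* The first claim gives $V_n(b)\ge U_n(b-\delta)-\delta$ for all $b$. Accuracy is symmetric in the true model and the forecast, so both displayed inequalities follow. It remains to prove the first claim.

Since $\mathbb P(\|Z\|_\infty>\Lambda)\le T^{-4}$, every nondecreasing $u$ with values in $[-T,T]$ satisfies
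$$u(s-\Lambda)-2T^{-3}\le\bar u(s)\le u(s+\Lambda)+2T^{-3}.\tag{4.4}$$
Fix a block that starts with $k$ rounds left and ends with $k'$ left, and condition on the history before it. Let $w$ and $w'$ be the values of $w$ before and after the block. Let $(v_t,z_t)$ be the state after $t$ of its rounds, and put $s_t=v_t+2\Lambda-z_t$. The updates give $s_{t+1}=s_t-X+\kappa$.

*Bellman residuals.* Averaging the Bellman inequality over shifts shows that, for $a\in A_p$,
$$d_p(s,a):=\bar U_p(s)-\hat f(a)-\mathbb E_{Q_a}\bar U_{p-1}(s-X)\ge0.$$
Let $U^\circ_p=U_p*\phi*\phi$, so that $\mathbb E\bar U_k(s_0)=U_k^\circ(v_0+2\Lambda)$. Applying Lemma 4.2 in each round of the block gives
$$\mathbb E\Big[\sum_t\hat f(a_t)+\bar U_{k'}(s_{\rm end})\Big]\ge U^\circ_k(v_0+2\Lambda)-\mathbb E\sum_td_{k-t}(s_t,a_t).\tag{4.5}$$

*Comparison with the forecast.* Let $\mu_t$ be the law of $v_t$ in the *ideal* process, in which each $\hat X$ is drawn directly from $Q_a$. We claim that, as measures,
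$$\mathrm{Law}(v_t,z_t)\le e^{2\kappa t}\,\mu_t\otimes\phi.\tag{4.6}$$
Equality holds at $t=0$. Markov kernels preserve inequalities between measures, so it suffices to follow one round starting from $\mu_t\otimes\phi$. Given $v$, the action $a$ is fixed, and $y$ has density
$$(P_a*\phi)(y+\kappa)\le e^\kappa(1+e\epsilon)(Q_a*\phi)(y)\le e^{2\kappa}(Q_a*\phi)(y).$$
Here we used (4.1), accuracy and $Q_a*\phi\ge\phi/e$. If $y$ had density $Q_a*\phi$, then by Bayes' rule $(\hat X,y-\hat X)$ would have law $Q_a\otimes\phi$. This proves (4.6).

Within a block $e^{2\kappa t}\le e$, and the residuals are nonnegative. So their expected sum is at most $e$ times its value under the laws $\mu_t\otimes\phi$. Under those laws the sum telescopes:
$$\mathbb E\sum_td_{k-t}(s_t,a_t)\le e\Big(U_k^\circ(v_0+2\Lambda)-\mathbb E_{\rm ideal}\Big[\sum_t\hat f(a_t)+U^\circ_{k'}(v_{\rm end}+2\Lambda)\Big]\Big).$$
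By (4.4), $U_p^\circ(v+2\Lambda)$ lies between $U_p(v)$ and $U_p(v+4\Lambda)$, up to $4T^{-3}$. The ideal process acts optimally for the forecast, so $\mathbb E_{\rm ideal}[\sum_t\hat f(a_t)+U_{k'}(v_{\rm end})]=U_k(v_0)$. The right-hand side above is thus at most
$$e\,[U_k(v_0+4\Lambda)-U_k(v_0)]+O(T^{-3}).$$
Substitute this into (4.5), and use (4.2), (4.4) and $w'=s_{\rm end}+\Lambda$. We obtain
$$\mathbb E\Big[\sum_t\hat f(a_t)+U_{k'}(w')\Big]\ge U_k(w)-2/T.$$

*Summing over blocks.* Over all $n$ rounds,
$$\mathbb E\Big[\sum_t\hat f(a_t)+U_0(w_{\rm final})\Big]\ge U_n(b-\delta)-2.$$
In each round, $w$ is charged the true cost and credited $\kappa$. In each block it is also credited $4i\Lambda+3\Lambda-z_0$, which is at most $8L\Lambda$ except with probability $T^{-4}$. There are at most $1+4\kappa n$ blocks. By the definition of $\delta$, w.h.p. $w_{\rm final}$ is therefore at most the true remaining budget. Since $U_0=V_0$ is nondecreasing, the expected payoff is at least $U_n(b-\delta)-\epsilon n-3$. Finally, $\epsilon n+3\le\delta$. ∎

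A small loss of budget can be absorbed by skipping random rounds, as in the adversarial algorithms of Drago et al. From now on, $V_n$ and $U_n$ refer to unrestricted actions. We write $V_n^a$ and $U_n^a$ when the first $\lfloor\gamma n\rfloor$ plays are forced to be $a$.

**Lemma 4.4.** *If $x\ge0$, $b>0$ and $p:=2(x+L)/\min_ib_i\le1$, then $V_n(b-x)\ge V_n(b)-pn-1$.*

*Proof.* Simulate the optimal policy for $b$. Independently with probability $p$, replace each play by the void action and give the simulated policy a fresh sample as feedback. This loses at most $pn$ expected reward.

For resource $i$, let $Y$ be the simulated consumption and $Y'$ its skipped part. We have $1-p+pe^{-c}\le e^{-pc/2}$ for $c\in[0,1]$, so $\exp(pY/2-Y')$ is a supermartingale. Except with probability $e^{-L}$, the true consumption $Y-Y'$ is therefore at most $(1-p/2)Y+L$. This is at most $b_i-x$ whenever $Y\le b_i$. The additional expected penalty is at most $Tme^{-L}\le1$. ∎

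*Proof of Theorem 1.4.* We may assume $S\le T^2$. Run Algorithm 2 with the empirical forecast, so that $\delta=\widetilde O(1+T/\sqrt S)$. The claim is trivial if $\epsilon>1/(30m)$ or $2\delta+1+L>B/2$. Otherwise, Lemma 4.1, Theorem 4.3 and Lemma 4.4 give expected payoff at least
$$V_T(B-2\delta)-2\delta-O(1)\ge V_T(B+1)-\widetilde O(\delta).$$
No policy in the original problem spends more than $B+1$, so none earns more than $V_T(B+1)$ in expectation. ∎

### 4.2 THE ALGORITHM AND ITS ROBUSTNESS

Stage 0 supplies $\lfloor\gamma T\rfloor$ samples of every action. The resulting forecast is w.h.p. $\epsilon$-accurate, with $\epsilon=\widetilde O(T^{-1/2})$.

Apply Theorem 4.3 and Lemma 4.4 at a later stage $j$. For $V^{a_j}$, apply the lemma after the forced plays, which by Observation 1 leave budgets of at least $\beta_0n_j/4$. We obtain known numbers $n_{\min}=\widetilde O(1)$ and $\Delta_j=\widetilde O(1+n_j/\sqrt T)$, with $\Delta_j\ge n_{\min}$, such that the following hold whenever the forecast is accurate and $n_j\ge n_{\min}$:

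- $|U_{n_j}(b_j)-V_{n_j}(b_j)|\le\Delta_j$ and $|U^{a_j}_{n_j}(b_j)-V^{a_j}_{n_j}(b_j)|\le\Delta_j$;
- Algorithm 2, run on the remaining rounds, has expected payoff at least $V_{n_j}(b_j)-\Delta_j$.

Stage 0 needs its own test, because no forecast is available yet. Let $g=\nu(\rho)-\nu_{a_0}(\rho)$, and let $\hat g_t$ be the same quantity computed from the empirical means of the first $t$ rounds. The threshold $G=\widetilde O(1)$ is fixed in the proof of Lemma 4.6.

> **Algorithm 3: Full feedback**
>
> Follow Algorithm 1, with three exceptions.
>
> 1. If $\hat g_t\ge5G/\sqrt t$ after some round $t\le\gamma T/2$, serve all remaining rounds with $\mathrm{ALG}^{WC}$.
> 2. At the start of a stage with $n_j<n_{\min}$, play $\varnothing$ until the end.
> 3. At the start of any other stage $j\ge1$, if $U_{n_j}(b_j)-U^{a_j}_{n_j}(b_j)\ge3\Delta_j$, serve all remaining rounds with Algorithm 2.

For the analysis, run the schedule on the same input without ever leaving it, up to the first stage $J$ with $n_J<n_{\min}$. The numbers $n_j$ are deterministic. Let $\mathcal F_j$ be the history before stage $j$, including $\sigma$, and define
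$$W_j=R_j+V_{n_j}(b_j).$$
Then $\mathbb E[W_{j+1}\mid\mathcal F_j]=R_j+V_{n_j}^{a_j}(b_j)\le W_j$, so $W$ is a supermartingale. The next lemma shows that the algorithm competes with leaving the schedule at any fixed stage.

**Lemma 4.5.** *Suppose that Algorithm 3 reaches stage 1 with an accurate forecast. For every $1\le k\le J$, its expected total payoff given $\mathcal F_1$ is at least*
$$\mathbb E[W_k\mid\mathcal F_1]-5\sum_{i=k}^J\Delta_i=\mathbb E[W_k\mid\mathcal F_1]-\widetilde O(1+n_k/\sqrt T).$$

*Proof.* Let $Y_j$ be the conditional expected total payoff on reaching stage $j$. If test 3 fires, then $V_{n_j}(b_j)-V^{a_j}_{n_j}(b_j)\ge\Delta_j$, and so
$$Y_j\ge W_j-\Delta_j\ge\mathbb E[W_{j+1}\mid\mathcal F_j].\tag{4.7}$$
If it does not fire, then $Y_j=\mathbb E[Y_{j+1}\mid\mathcal F_j]$ and $\mathbb E[W_{j+1}\mid\mathcal F_j]\ge W_j-5\Delta_j$. Also $Y_J=R_J\ge W_J-\Delta_J$. Backward induction gives $Y_k\ge W_k-5\sum_{i\ge k}\Delta_i$.

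Now continue the induction for $j<k$, with the claim $Y_j\ge\mathbb E[W_k\mid\mathcal F_j]-5\sum_{i\ge k}\Delta_i$. If the test fires, the claim follows from (4.7) and the supermartingale property. Otherwise it follows from the claim for $j+1$.

The final estimate holds because $n_j$ decreases geometrically, so that $J=\widetilde O(1)$. ∎

**Lemma 4.6 (Robustness).** *Algorithm 3 earns at least $T\nu(\rho)-\widetilde O(\sqrt T)$ in expectation. Moreover, w.h.p., if test 1 fires then its reward is at least $W_1$.*

*Proof.* Proposition 2.2 and its converse give $|V_n(b)-n\nu(b/n)|=\widetilde O(\sqrt n)$ for $b\ge\beta_0n/4$. Together with sensitivity and Lemma 2.3, this lets us choose $G$ so that the following hold w.h.p. for all $t\le\gamma T/2$:

- $|\hat g_t-g|\le G/\sqrt t$;
- $|W_1-T\nu_{a_0}(\rho)|\le G\sqrt T$;
- if the algorithm switches after round $t$, its total reward is at least $T\nu(\rho)-tg/\gamma-G\sqrt T$.

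Suppose that test 1 fires after round $t$. Then $g\ge4G/\sqrt T$, and the reward is at least
$$T\nu_{a_0}(\rho)+Tg/2-G\sqrt T\ge W_1.$$
The test did not fire earlier, so $t=1$ or $g\le6G/\sqrt{t-1}$. Hence $tg/\gamma=\widetilde O(\sqrt T)$, which gives the first claim in this case.

If test 1 never fires, then $g=\widetilde O(T^{-1/2})$ and $W_1\ge T\nu(\rho)-\widetilde O(\sqrt T)$. Apply Lemma 4.5 with $k=1$. ∎

### 4.3 SMOOTHNESS AND CONSISTENCY

Fix an $\eta$-close policy $\pi$. Take $n^*=\widetilde O(1+\eta T)$ from Lemmas 3.1 and 3.2 with $\Gamma=0$, increased if necessary to $2n_{\min}$. Let $k$ be the first stage with $n_k<n^*$.

**Lemma 4.7.** *If $k\ge1$, then $\mathbb E W_k\ge\mathrm{REW}(\pi)-\widetilde O(1)$.*

*Proof.* The law of $W_k$ depends only on $\sigma$ and the played outcomes, so we may use stacks. Consider the following way to serve the last $n_k$ rounds. Simulate $\pi$ from its beginning. Answer its first $\ell_{k,a}$ requests for action $a$ with the outcomes already observed, and answer later requests by actually playing $a$. Stop if time runs out, and play void if $\pi$ finishes first. This is a valid continuation, because the unused stack entries are independent of everything observed.

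Suppose that $\mathcal E$ holds and the run $N$ of $\pi$ is $D$-close. This has probability $1-O(1/T)$. Lemma 3.2 gives $\ell_k\le N$. It also gives $|N-\ell_k|\le n_k$, by induction on the stages. An active stage reduces both sides equally, and after an idle stage $j$ the left side is at most $n_j/2\le n_{j+1}$.

The simulation therefore finishes. Together with the schedule, it earns exactly $f[0,N]$ and spends at most $B+1$. Thus
$$\mathbb E[R_k+V_{n_k}(b_k+1)]\ge\mathrm{REW}(\pi)-O(1).$$
By Observation 1 and Lemma 4.4, removing the extra unit of budget costs $\widetilde O(1)$. ∎

*Proof of Theorem 1.1.* If $k=0$, then $T=\widetilde O(1+\eta T)$, and hence $\sqrt T=\widetilde O(1+\eta\sqrt T)$. Lemma 4.6 and the converse to Proposition 2.2 give the claim.

Let $k\ge1$. The event that test 1 fires is $\mathcal F_1$-measurable. On this event the reward is w.h.p. at least $W_1\ge\mathbb E[W_k\mid\mathcal F_1]$. On its complement, Lemma 4.5 applies w.h.p. By Lemma 4.7, the expected reward is therefore at least
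$$\mathbb EW_k-\widetilde O(1+n^*/\sqrt T)\ge\mathrm{REW}(\pi)-\widetilde O(1+\eta\sqrt T).\qquad∎$$

**Corollary 4.8.** *If $\xi^A_a\ge p>0$ for every $a\ne\varnothing$, then Theorem 1.1 holds with bandit feedback, up to a further factor polynomial in $1/p$.*

*Proof.* Only stage 0 uses full feedback. Replace it by cycling through the non-void actions for $\lfloor p\gamma T\rfloor$ rounds, adding these plays to $\ell$. After $t$ rounds, each non-void action has at least $\lfloor t/K\rfloor$ samples. Lemma 2.3, test 1 and Lemma 4.6 then apply to stage 0 with $p\gamma$ in place of $\gamma$ and the uniform mixture in place of $a_0$.

Lemma 3.2 needs only that stage 0 ends with $\ell\le M(t_0)$ and $\ell\le N$. On $\mathcal E$ we have $M_a(t_0)\ge2p\gamma T$ for $a\neq\varnothing$, and $t_0\le\tau$ as before. So both inequalities hold if $D\le p\gamma T$. If $D>p\gamma T$, the robustness bound suffices. ∎

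## 5 BANDIT FEEDBACK

We now have to explore actions that the schedule does not play. We do this by playing small copies of the remaining problem, one unrestricted and one that starts with the scheduled action. Let $H$ be the least power of two with $H\ge C^2$. The threshold $G=\widetilde O(1)$ is chosen afresh below.

> **Algorithm 4: Bandit feedback**
>
> In stage $j$, choose $a_j$ as in Algorithm 1 and put $\beta=b_j/n_j$. To *switch* means to serve all remaining rounds with $\mathrm{ALG}^{WC}$.
>
> 1. If $n_j<16H$, switch.
> 2. For $h=1,2,4,\dots,H$, run two *probes*, each with $h$ rounds and its own budgets $h\beta$. The first runs $\mathrm{ALG}^{WC}$ and earns $r$. The second plays $a_j$ for $\lfloor\gamma h\rfloor$ rounds, then runs $\mathrm{ALG}^{WC}$, and earns $r'$ in total. If $r-r'\ge4G\sqrt h$, switch.
> 3. Let $q\le4H$ be the total length of these probes. Play $a_j$ for $\lfloor\gamma(n_j-q)\rfloor$ rounds, updating $\ell$ if the stage is active.

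The probes use at most their proportional share of each budget, so Observation 1 remains valid and no budget is ever exceeded. We have $n_j/2\le n_{j+1}\le(1-\gamma)n_j$, so there are at most $J=\widetilde O(1)$ stages. In the analysis, only the plays of step 3 use the stacks. All other plays receive independent outcomes.

By Proposition 2.2, its converse and Lemma 2.3, we can choose $G$ so that w.h.p.
$$|r-h\nu(\beta)|\le G\sqrt h,\qquad|r'-h\nu_{a_j}(\beta)|\le G\sqrt h,$$
and a final run of $\mathrm{ALG}^{WC}$ on $n$ rounds loses at most $G\sqrt n$ relative to its relaxation.

We also take $G$ large enough for the following consequence of (3.1) and sensitivity. Suppose that $y\ge\ell_j$, $|y-\ell_j|\le n_j$ and $c[\ell_j,y]\le b_j+\omega$, with $\omega\ge0$. Then, on $\mathcal E$,
$$f[\ell_j,y]\le n_j\nu(\beta)+G\sqrt{n_j}+O(\omega/\rho).\tag{5.1}$$
To see this, pad $y-\ell_j$ with void plays to length $n_j$ and divide by $n_j$. If the padded vector contains at least $\gamma n_j$ plays of $a_j$, then (5.1) holds with $\nu_{a_j}$ in place of $\nu$.

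For the rest of this section, assume that these high-probability events hold, along with those of Lemma 2.3 for step 3. Put $\Phi_j=R_j+n_j\nu(b_j/n_j)$.

**Lemma 5.1 (Robustness).** *If the probes of a stage take $q$ rounds, they earn at least $q\nu(\beta)-\widetilde O(C)$, whether or not they cause a switch. A switch in stage $j$ gives total reward at least $\Phi_j-G\sqrt{n_j}-\widetilde O(C)$. If stage $j$ is reached, the total reward is at least $\Phi_j-\widetilde O(C+n_j/C)$.*

*Proof.* Let $g=\nu(\beta)-\nu_{a_j}(\beta)\in[0,1]$. If the probes of length $h$ cause no switch, then $g\le6G/\sqrt h$. Relative to $2h\nu(\beta)$, the two probes of length $h$ lose at most $2G\sqrt h+gh$. This is $\widetilde O(\sqrt h)$, because either $h=1$ or length $h/2$ caused no switch. Summing over $h$ proves the first claim. The remaining budgets are at least $(n_j-q)\beta$, which gives the second.

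If there is no switch, then $g\le6G/C$. Lemma 2.3, applied with $n_j-q$ rounds, gives
$$\Phi_{j+1}\ge\Phi_j-\widetilde O(C+\sqrt{n_j}+n_j/C).$$
Use $\sqrt{n_j}\le C+n_j/C$ and sum over the remaining stages. ∎

It remains to show that the probes do little harm relative to a close policy. Fix a $D$-close run $N$. Take $n^*$ from Lemma 3.2 with $\Gamma=5HJ$, increased if necessary to $\max\{16H,\Gamma/\gamma\}$. Thus $n^*=\widetilde O(C^2+D)$.

**Lemma 5.2.** *Suppose that stage $j$ is reached, and that $j=0$ or $n_{j-1}\ge n^*$. There is an integer vector $y_j$ with*
$$\ell_j\le y_j\le N,\qquad y_j\ge N-5Hj,\qquad|y_j-\ell_j|\le n_j,$$
*such that, for some $\omega_j,\omega_j'=\widetilde O(C)$,*
$$c[\ell_j,y_j]\le b_j+\omega_j,\qquad R_j+f[\ell_j,y_j]\ge f[0,N]-\omega'_j.$$

*Proof.* Start with $y_0=N$, $\omega_0=1$ and $\omega_0'=0$. Consider a completed stage with $n_j\ge n^*$. We make room for its probes by shrinking the unplayed part of the run. Put
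$$x=y_j-\ell_j,\qquad\alpha=q/n_j,\qquad y_{j+1}=\ell_j+\lfloor(1-\alpha)x\rfloor.$$
Each coordinate drops by at most $q+1\le5H$, at most $q+K$ entries are removed in total, and $|y_{j+1}-\ell_j|\le n_j-q$.

Apply (3.1) twice and use $\alpha\sqrt{n_j}\le\sqrt q=O(C)$. This gives
$$f[y_{j+1},y_j]=\alpha\bar f(x)\pm\widetilde O(C)=\alpha f[\ell_j,y_j]\pm\widetilde O(C),$$
and likewise for each cost.

The retained entries therefore cost at most $(1-\alpha)b_j+\omega_j+\widetilde O(C)$, while the probes leave budgets of at least $(1-\alpha)b_j$. By (5.1), the removed entries are worth at most $q\nu(\beta)+\widetilde O(C+\omega_j)$, while the probes earn at least $q\nu(\beta)-\widetilde O(C)$. After the probes, the cost and reward inequalities thus hold with
$$\omega_{j+1}=\omega_j+\widetilde O(C),\qquad\omega'_{j+1}=\omega'_j+\widetilde O(C+\omega_j).$$
Both remain $\widetilde O(C)$ over $J$ stages.

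Now consider step 3. In an active stage, Lemma 3.2 gives
$$y_{j+1,a_j}-\ell_{j,a_j}\ge2\gamma n_j-\Gamma\ge\gamma n_j.$$
So step 3 plays only retained entries, and all inequalities are preserved. In an idle stage, step 3 has no reward or cost, and Lemma 3.2 gives $|y_{j+1}-\ell_{j+1}|\le n_j/2\le n_{j+1}$. ∎

*Proof of Theorem 1.2.* By Lemma 3.1, it suffices to compare the reward with $f[0,N]$ for a $D$-close run $N$, where $D=\widetilde O(1+\eta T)$.

Suppose first that the algorithm switches in a stage with $n_j\ge n^*$. The switch is caused by probes of some length $h\le n_j$, so
$$\nu(\beta)-\nu_{a_j}(\beta)\ge2G/\sqrt h\ge2G/\sqrt{n_j}.$$
By Lemmas 3.2 and 5.2, the vector $y_j-\ell_j$, padded to length $n_j$, contains at least $\gamma n_j$ plays of $a_j$. The version of (5.1) for $\nu_{a_j}$ gives
$$f[0,N]\le R_j+n_j\nu_{a_j}(\beta)+G\sqrt{n_j}+\widetilde O(C)\le\Phi_j-G\sqrt{n_j}+\widetilde O(C).$$
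By Lemma 5.1, the algorithm earns at least $f[0,N]-\widetilde O(C)$.

Otherwise the algorithm reaches the first stage $k$ with $n_k<n^*$. Lemma 5.2 and (5.1) give $\Phi_k\ge f[0,N]-\widetilde O(C+\sqrt{n^*})$. By Lemma 5.1, the loss is at most
$$\widetilde O(C+n^*/C)=\widetilde O(C+\eta T/C).\qquad∎$$

## 6 LOWER BOUND

*Proof of Theorem 1.3.* Let $D=\eta T$ and $B=T/2$, and fix $\theta\in(0,1/4]$. We define two instances $I^-$ and $I^+$, each with two non-void actions.

- Action 1 has reward $1/2$ and cost $(B-D)/(T-D)\in[1/3,1/2]$.
- Action 2 has cost $1$ and a Bernoulli reward with mean $1/2\pm\theta$ in $I^\pm$.

The prediction is to always play action 1. The costs are deterministic and equal in both instances, so we may assume that the algorithm never exceeds the budget. Let $N_1,N_2$ be its numbers of plays.

In $I^-$ the prediction is optimal and earns $T/2$. The regret satisfies $\mathrm{Reg}^-\ge\theta\,\mathbb E^-N_2$.

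In $I^+$, every feasible pair of counts satisfies
$$\tfrac12N_1+(\tfrac12+\theta)N_2\le T/2+\theta\min\{N_2,D\}.$$
For $N_2\le D$ this follows from $N_1+N_2\le T$. For $N_2=D+x$ with $x>0$, it follows because the budget forces $N_1\le T-D-2x$. Playing action 2 exactly $D$ times and action 1 otherwise is therefore optimal, both among policies and in the relaxation. The prediction error is $\eta$, and $\mathrm{Reg}^+\ge\theta\,\mathbb E^+(D-N_2)_+$.

Apply the Bretagnolle–Huber inequality [Lattimore and Szepesvári, 2020, Theorem 14.2] to the event $N_2\ge D/2$. It gives
$$\mathrm{Reg}^-+\mathrm{Reg}^+\ge\frac{\theta D}{4}\,e^{-\mathrm{KL}(\mathbb P^-\|\mathbb P^+)}.$$
Each observation of action 2 contributes at most $16\theta^2$ to the divergence.

With full feedback, take $\theta=1/(4\sqrt T)$. The divergence is at most $1$, so one of the two regrets is at least $\eta\sqrt T/(32e)$.

With bandit feedback, take $\theta=1/(16C)$. Since $\mathrm{Reg}^-\le C$, the divergence is at most $16\theta^2\,\mathbb E^-N_2\le16\theta C=1$. Hence $\mathrm{Reg}^+\ge\eta T/(64eC)-C$. ∎

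For $\eta\ge T^{-1/2}$, both optimal policies are $\eta$-close in the sense of Definition 2.1. For smaller $\eta$, the bound of Theorem 1.1 is already $\widetilde O(1)$.

The bandit lower bound also applies to fixed strategies. In $I^+$, the fixed strategy $(1-\eta,\eta)$ loses only $O(\sqrt{\eta T})$ relative to the optimum, because its consumption has standard deviation at most $\sqrt{\eta T}$ and every round costs at least $1/3$. So the regret against it is $\Omega(\eta T/C)$ whenever $C$ is at most a small constant times $\sqrt{\eta T}$. For larger $C$, the term $C$ dominates the bound of Theorem 1.2.

## 7 CONCLUSIONS

Under full feedback, a prediction with error $\eta$ multiplies the minimax regret of stochastic BwK by $\eta$, up to logarithms, and the learner need not know $\eta$. Under bandit feedback, the optimal guarantees are $C+\eta T/C$. Both results hold against adaptive policies.

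We have not optimized the polynomial dependence on $K$, $m$ and $1/\rho$, and we do not treat sublinear budgets. The bandit algorithm is efficient. The full-feedback algorithm solves a dynamic program, which has $T^{O(m)}$ states once sampled costs are rounded to multiples of $1/T$. Whether its guarantee can be attained in time polynomial in $m$ remains open.
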